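\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathptmx}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\tra}{{\mathsf T}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gr}{\operatorname{graph}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Universality of the Generalised Riccati Difference Equation\\ with an indefinite terminal condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
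The generalised Riccati difference equation is the time-invariant Riccati recursion in which the inverse is replaced by the Moore--Penrose pseudo-inverse. For positive semidefinite weights its solutions have a closed form, and their convergence is decidable. We prove that one negative eigenvalue in the terminal condition destroys both properties. Every piecewise rational map with rational coefficients and equality tests is a subsystem of an iterate of such an equation, with a positive semidefinite Popov matrix and terminal conditions having at most one negative eigenvalue. For maps without tests, the Popov matrix can be taken positive definite. We obtain a fixed equation whose convergence from a rational terminal condition with at most one negative eigenvalue is undecidable. With two negative eigenvalues, convergence is undecidable for a fixed equation whose Popov matrix is positive definite and whose closed-loop matrix is nilpotent. In all these equations, every positive semidefinite terminal condition leads to the same constant solution in a bounded number of steps. The constructions use exact arithmetic and solutions that violate the usual kernel constraint.
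\end{abstract}

\section{Introduction}

Let $\Sigma=(A,B,\Pi)$ be a Popov triple, with $A\in\real^{n\times n}$, $B\in\real^{n\times m}$ and $\Pi=\left[\begin{smallmatrix}Q&S\\ S^\tra&R\end{smallmatrix}\right]=\Pi^\tra$. The associated linear-quadratic (LQ) problem is the minimisation of
\[
\sum_{t=0}^{T-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}^\tra\Pi\begin{bmatrix}x_t\\u_t\end{bmatrix}+x_T^\tra P\,x_T
\qquad\text{subject to}\qquad x_{t+1}=A\,x_t+B\,u_t .
\]
For a symmetric matrix $X$, write $R_X=R+B^\tra XB$, $S_X=S+A^\tra XB$ and
\begin{equation}\label{op}
\gR(X)=Q+A^\tra XA-S_X\,R_X^\dagger\,S_X^\tra ,
\end{equation}
where $\dagger$ denotes the Moore--Penrose pseudo-inverse. If time is counted backwards from the end of the horizon, the Generalised Riccati Difference Equation GRDE($\Sigma$) with terminal condition $P=P^\tra$ reads
\begin{equation}\label{grde}
X_{k+1}=\gR(X_k),\qquad X_0=P .
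\end{equation}
When $\Pi\ge0$ and $P\ge0$, the optimal cost is $x_0^\tra X_Tx_0$, see \cite{RS}, and every iterate satisfies the kernel constraint
\begin{equation}\label{ker}
\ker R_X\subseteq\ker S_X .
\end{equation}
The fixed points of $\gR$ that satisfy (\ref{ker}) are the solutions of the constrained generalised discrete algebraic Riccati equation CGDARE($\Sigma$), see \cite{SS,FN13}.

Ferrante and Ntogramatzidis \cite{FN} proved the following reduction theorem for $\Pi\ge0$ and $P\ge0$. Let $X_\circ$ solve CGDARE($\Sigma$), let $A_\circ=A-BR_{X_\circ}^\dagger S_{X_\circ}^\tra$ be its closed-loop matrix, and let $\nu\le n$ be the least integer with $\ker A_\circ^\nu=\ker A_\circ^{\nu+1}$. Then
\begin{equation}\label{FNth}
(X_k-X_\circ)\,\ker A_\circ^{\,n}=\{0\}\qquad\text{for all }k\ge\nu .
\end{equation}
The remaining part of $X_k$ obeys a smaller equation with a non-singular closed-loop matrix. In particular, when $A_\circ$ is nilpotent the solution is constant after at most $n$ steps.

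Equation (\ref{grde}) is defined for every symmetric $P$, since the pseudo-inverse never breaks down. It is therefore natural to ask for a reduction, a closed form or a convergence test that covers all of its solutions. For the standard equation such results come from the linearisation of the Riccati operator on a Grassmannian, see \cite{Sh,CW} for the continuous-time theory. Convergence with a singular state matrix is studied in \cite{dSGG}. The treatments of the generalised equation with indefinite weights in \cite{ACZ,FN15} impose (\ref{ker}) at each step.

The purpose of this paper is to show that no such general theory exists, and to locate the point at which it fails. Our results are as follows.
\begin{itemize}
\item As long as (\ref{ker}) holds, the solution has a closed form and its convergence is decidable for rational data (Theorem \ref{tame}). This covers all $\Pi\ge0$ and $P\ge0$. The argument adapts the classical one, and we include it as a benchmark.
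\item With $\Pi\ge0$ and at most one negative eigenvalue in $P$, the GRDE simulates every piecewise rational map with rational coefficients and equality tests. Maps without tests can be simulated with $\Pi>0$ (Theorem \ref{univ}).
\item There is a fixed triple with $\Pi\ge0$ for which convergence is undecidable when $P$ has at most one negative eigenvalue (Corollary \ref{one}).
\item There is a fixed triple with $\Pi>0$ and nilpotent $A_\circ$ for which convergence is undecidable when $P$ has at most two negative eigenvalues (Theorem \ref{two}). For this triple the bound $n$ in (\ref{FNth}) cannot be replaced by any computable function of $P$, even among the solutions that do become constant.
\end{itemize}
The solutions used in the last three results violate (\ref{ker}). These results therefore concern the recursion itself, and not the optimal cost of a well-posed LQ problem.

Undecidability is familiar for piecewise affine systems \cite{KCG,BBKPT}, where the pieces can be chosen freely. Hardness results for Riccati equations with succinctly described coefficients appear in \cite{WWLLJ}. We know of no earlier undecidability result for (\ref{grde}). We borrow the description of Riccati recursions by indefinite Gram matrices from \cite{HSK}, the cyclic reformulation of periodic systems from \cite{BC}, and the encoding of counter machines by integers from \cite{Mi,Co}. The new ingredient is Lemma \ref{gate}: two Riccati steps with $R>0$ compute a spectral projector of their argument.

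\section{The constrained equation}

In this section $\Pi$ and $P$ are arbitrary symmetric matrices. Let $\gL$ be the linear relation on $\real^{2n}$ that sends $(x',p')$ to every $(x,p)$ such that, for some $u$,
\[
x'=Ax+Bu,\qquad p=Qx+Su+A^\tra p',\qquad 0=S^\tra x+Ru+B^\tra p' .
\]
If $p'=Xx'$, the last two equations become $p=(Q+A^\tra XA)x+S_Xu$ and $R_Xu=-S_X^\tra x$. Hence
\begin{equation}\label{rel}
\gL(\gr X)=\gr\gR(X)\qquad\text{whenever $X$ satisfies (\ref{ker}).}
\end{equation}

Apply the Kronecker canonical form \cite[Ch.~XII]{Ga} to the two coordinate projections from $\gL$ to $\real^{2n}$. It gives $\real^{2n}=\gV_r\oplus\gV_s$, where $\gL$ acts on $\gV_r$ as an invertible linear map $\Phi$, and on $\gV_s$ as a direct sum of chains. A chain on a basis $e_1,\dots,e_h$ is spanned by the pairs $(e_i,e_{i+1})$, possibly together with $(0,e_1)$ or $(e_h,0)$ or both. For $k\ge h$, its $k$-th power is the product of two subspaces. The first is the whole span if $(e_h,0)$ is present, and is zero otherwise. The second is the whole span if $(0,e_1)$ is present, and is zero otherwise. Thus, for $k\ge2n$, the power $\gL^k$ acts on $\gV_s$ as a fixed product $\mathcal D\times\mathcal M$.

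Let $\Lambda$ be the projection of $\gr P\cap(\gV_r\oplus\mathcal D)$ on $\gV_r$ along $\gV_s$. Let $\omega$ be a Pl\"ucker vector of $\Lambda$, and let $\Psi$ be the exterior power of $\Phi$ of order $\dim\Lambda$. The Jordan form of $\Psi$ yields
\begin{equation}\label{lead}
\Psi^k\omega=\rho^k\,k^j\Big(\sum_{i=1}^{q}\zeta_i^k\,\eta_i+O(1/k)\Big),
\end{equation}
where $\rho>0$, the $\zeta_i$ are distinct numbers of modulus one, and $\eta_i$ is an eigenvector of $\Psi$ for the eigenvalue $\rho\zeta_i$.

\begin{theorem}\label{tame}
Suppose that every iterate of (\ref{grde}) satisfies (\ref{ker}), as is the case when $\Pi\ge0$ and $P\ge0$. Then
\begin{equation}\label{closed}
\gr X_k=\Phi^k\Lambda\oplus\mathcal M\qquad\text{for }k\ge2n .
\end{equation}
The sequence $X_k$ converges if and only if $q=1$ and the subspace $\Lambda_\infty$ with Pl\"ucker vector $\eta_1$ satisfies $(\Lambda_\infty\oplus\mathcal M)\cap(\{0\}\times\real^n)=\{0\}$. For rational data this condition is decidable.
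\end{theorem}

\begin{proof}
Formula (\ref{closed}) follows from (\ref{rel}) and the description of $\gL^k$. The $\eta_i$ are linearly independent, so the sum in (\ref{lead}) is bounded away from zero. If $q=1$, the subspaces $\Phi^k\Lambda$ converge to $\Lambda_\infty$. Conversely, suppose that they converge. Along a suitable subsequence all the $\zeta_i^k$ tend to $1$, so the limit has Pl\"ucker vector $\sum_i\eta_i$. The limit is $\Phi$-invariant, so this vector is an eigenvector of $\Psi$, and $q=1$. Finally, $X_k$ converges exactly when $\gr X_k$ converges to a graph. For rational data, all these objects are computed by linear algebra and comparisons of algebraic numbers.
\end{proof}

\section{Riccati circuits}

From now on, the coefficients of all Riccati operators are rational. We write $X\oplus Y$ for $\diag(X,Y)$. We denote by $E_\xi=\xi\xi^\tra/\xi^\tra\xi$ the orthogonal projector on a vector $\xi$, and we set $E_0=0$.

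A \emph{stage} is a map of the form (\ref{op}) with $\Pi\ge0$, in which $A\in\rat^{d\times d'}$ may be rectangular and $m=0$ is allowed. It sends symmetric matrices of order $d$ to symmetric matrices of order $d'$. It is \emph{regular} if $R>0$ or $m=0$. A \emph{circuit} is a finite composition of stages, and it is regular if all its stages are. For $X\ge0$ we have
\[
x^\tra\gR(X)\,x=\min_u\Big\{\begin{bmatrix}x\\u\end{bmatrix}^\tra\Pi\begin{bmatrix}x\\u\end{bmatrix}+(Ax+Bu)^\tra X(Ax+Bu)\Big\},
\]
so circuits preserve the positive semidefinite cone and are monotone on it.

Stages are conveniently specified as follows. Regard $X$ as the Gram matrix $\langle v,v\rangle$ of a column $v$ of $d$ vectors, called \emph{wires}, with respect to a symmetric bilinear form. The Gram matrix of a single wire is its \emph{value}. Adjoin \emph{fresh} vectors, orthogonal to $v$ and with a fixed positive semidefinite Gram matrix. Form $o=A^\tra v+o_1$ and $z=B^\tra v+z_1$, where $o_1$ and $z_1$ are fresh. If $\Pi$ is the Gram matrix of $(o_1,z_1)$, then
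\[
\gR(X)=\langle o,o\rangle-\langle o,z\rangle\,\langle z,z\rangle^\dagger\,\langle z,o\rangle .
\]
We say that the stage \emph{measures} $z$ and \emph{returns} $o$. It is regular when $\langle z_1,z_1\rangle>0$.

Stages with $m=0$ can permute wires, discard them, take linear combinations and add fresh vectors. In particular they realise $X\oplus Y\mapsto X+Y$ and $X\mapsto X+I$. If $\gC$ is a circuit, we can also realise $X\oplus Y\mapsto\gC(X)\oplus Y$, by returning the second group of wires unchanged at each stage. These operations will be used without further comment.

Define $\varphi(x)=2x/(2+3x)$ for $x\ne-2/3$, and $\varphi(-2/3)=-2$.

\begin{lemma}\label{gate}
For each $d$ there is a regular circuit $\gT$ such that, for every symmetric $X$ of order $d$,
\[
\gT(X)=\varphi(X)\oplus(-E),
\]
where $E$ is the orthogonal projector on $\ker(X+I)$.
\end{lemma}

\begin{proof}
The first stage takes fresh vectors $f$ with Gram matrix $I$, measures $z=v+f$ and returns $(v,z)$. The second stage, whose wires we again call $(v,z)$, takes fresh vectors $f'$ with Gram matrix $2I$, measures $v+f'$ and returns $(v-2z,\,z)$.

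The pseudo-inverse commutes with orthogonal changes of basis. We may therefore assume that $X$ is diagonal, and then that it is a scalar $x$.

If $x\ne-1$, the first stage gives $x_1\oplus0$ with $x_1=x/(1+x)$. The second gives $\big(x_1-x_1^2(x_1+2)^\dagger\big)\oplus0=\varphi(x)\oplus0$.

If $x=-1$, then $\langle z,z\rangle=0$ and the first stage subtracts nothing. It gives $\left[\begin{smallmatrix}-1&-1\\-1&0\end{smallmatrix}\right]$. The vector measured next has value $1$, and its inner products with $v$ and $z$ both equal $-1$. The Gram matrix of $(v,z)$ thus becomes $\left[\begin{smallmatrix}-2&-2\\-2&-1\end{smallmatrix}\right]$. That of $(v-2z,z)$ is $2\oplus(-1)=\varphi(-1)\oplus(-1)$.
\end{proof}

We call \emph{filter} the circuit $X\mapsto-E$ obtained by discarding the first output of $\gT$. It fixes every $-E_\xi$ and sends every $X\ge0$ to zero. The next lemma shows that a direction $\xi$, stored as the matrix $-E_\xi$, can be read, transformed and redirected.

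\begin{lemma}\label{ops}
Let $M$ be a rational matrix with $d$ columns. There are regular circuits that act as follows for every $\xi\in\real^d$, including $\xi=0$, where $E=E_\xi$:
\begin{enumerate}
\item $-E\mapsto(-E)\oplus2E$;
\item $-E\mapsto-E_{M\xi}$;
\item $-E\mapsto-E_{\xi\otimes\xi\otimes\xi}$;
\item $(-E)\oplus Y\mapsto(-E)\oplus0$ if $Y=0$, and $(-E)\oplus Y\mapsto0\oplus(-E)$ if $Y=2E$ or $Y=2I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We normalise $\xi$ to unit length when it is not zero.

{\em (1)}. Since $\varphi(0)=0$ and $\varphi(-1)=2$, we have $\gT(-E)=2E\oplus(-E)$. By repeating this, we obtain any number of mutually orthogonal groups of wires with Gram matrix $2E$, while retaining $-E$. We call these groups \emph{copies}.

{\em (2)}. Rescale $M$ so that $L=I-M^\tra M>0$. Measure $v+f$, where $f$ is fresh with Gram matrix $L^{-1}$, and return $Mv$. If $M\xi=0$, then $Mv$ is orthogonal to all the vectors involved, and the result is zero. Otherwise $s=\xi^\tra L\xi=1-\|M\xi\|^2<1$. The matrix $L^{-1}-\xi\xi^\tra$ is then invertible, with $\xi^\tra(L^{-1}-\xi\xi^\tra)^{-1}\xi=s/(1-s)$. The result is
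\[
-\Big(1+\frac{s}{1-s}\Big)M\xi\xi^\tra M^\tra=-E_{M\xi}.
\]

{\em (3)}. Take $d^2$ copies $u^{jk}$, with $1\le j,k\le d$, and fresh vectors $f$ with Gram matrix $\frac56I$. Measure $z$ and return $o$, where
\[
z_k=v_k+\tfrac12\sum_{j=1}^d u^{jk}_j+f_k,\qquad o_{ijk}=u^{jk}_i .
\]
If $\xi=0$ the result is zero. Otherwise $\tr E=1$, and
\[
\langle z,z\rangle=\tfrac43I-E,\qquad \langle o,z\rangle=\xi\otimes\xi\otimes I,\qquad \langle o,o\rangle=2E\otimes I\otimes I .
\]
Since $(\frac43I-E)^{-1}=\frac34I+\frac94E$, the result is
\[
2\,E\otimes I\otimes I-\tfrac34\,E\otimes E\otimes I-\tfrac94\,E\otimes E\otimes E .
\]
Its eigenvalues belong to $\{0,2,\frac54,-1\}$, and the spectral projector for $-1$ is $E\otimes E\otimes E$. It remains to apply the filter.

{\em (4)}. Form $X=-E+Y/4$ and apply $\gT$. The first output of the circuit is the second output of $\gT$. The second output of the circuit is the filter applied to $\varphi(X)+I$.

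If $\xi=0$, then $X\ge0$ and both outputs vanish. Let $\xi\ne0$. If $Y=0$, the first output is $-E$, and the second vanishes because $\varphi(X)+I=2E+I$. If $Y=2E$ or $Y=2I$, then $X$ has the eigenvalue $-\frac12$ on $\xi$ and is positive semidefinite on $\xi^\perp$. The first output is then zero. The second is $-E$, because $\varphi(-\frac12)+1=-1$.
\end{proof}

We now turn a circuit into a single time-invariant equation.

\begin{lemma}\label{loop}
Let $\gC$ be a circuit with $\ell\ge2$ stages, from $d$ wires to $d$ wires, such that $\gC(cI)=0$ for all $c\ge0$. There are a rational Popov triple $\Sigma$ with $\Pi\ge0$ and a rational solution $X_\circ\ge0$ of CGDARE($\Sigma$) with the following properties.
\begin{enumerate}
\item $\gR^{2\ell}(P)=X_\circ$ for every $P\ge0$.
\item For every symmetric $Y$ of order $d$, we have $\gR^\ell\big(X_\circ+(Y\oplus0)\big)=X_\circ+\big(\gC(Y)\oplus0\big)$.
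\item If $\ell$ does not divide $k$, the leading $d\times d$ block of $\gR^k\big(X_\circ+(Y\oplus0)\big)-X_\circ$ is zero.
\end{enumerate}
If $\gC$ is regular, we can also require that $\Pi>0$ and that $A_\circ$ be nilpotent.
\end{lemma}

\begin{proof}
Let $\gC=\gS_\ell\circ\dots\circ\gS_1$. Place the $\ell$ stages side by side, each reading the wires returned by the previous one and $\gS_1$ reading those returned by $\gS_\ell$. This defines a single stage with a square matrix $A$, that is, a Popov triple with $\Pi\ge0$. The pseudo-inverse acts blockwise on block diagonal matrices, so
\[
\gR(Y_0\oplus\dots\oplus Y_{\ell-1})=\gS_\ell(Y_{\ell-1})\oplus\gS_1(Y_0)\oplus\dots\oplus\gS_{\ell-1}(Y_{\ell-2}).
\]
Let $X_\circ=0\oplus\gS_1(0)\oplus\dots\oplus(\gS_{\ell-1}\circ\dots\circ\gS_1)(0)$. Since $\gC(0)=0$, this is a positive semidefinite fixed point of $\gR$, and hence it solves CGDARE($\Sigma$). Properties {\em (2)} and {\em (3)} follow from the displayed formula.

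By monotonicity, $\gC$ vanishes on all positive semidefinite matrices. Within $2\ell$ steps, every diagonal block passes through the whole of $\gC$. Hence $\gR^{2\ell}(cI)=X_\circ$ for all $c\ge0$, and monotonicity gives {\em (1)}.

Now let $\gC$ be regular, so that $R>0$ and optimal controls are unique. Over the horizon $2\ell$, the terminal weights $X_\circ$ and $X_\circ+I$ give the same optimal cost. The optimal trajectory for $X_\circ+I$ must therefore end at the origin and be optimal for $X_\circ$. The optimal trajectory for $X_\circ$ is $x_t=A_\circ^tx_0$, so $A_\circ^{2\ell}=0$.

It remains to make $\Pi$ definite. For symmetric $H$, let
\[
D(H)=(H\oplus0)-[\,A\;\;B\,]^\tra H\,[\,A\;\;B\,].
\]
The Riccati operator $\gR'$ of $(A,B,\Pi+D(H))$ satisfies
\begin{equation}\label{shift}
\gR'(X+H)=\gR(X)+H
\end{equation}
for all symmetric $X$, because the matrices $R_X$ and $S_X$ are unchanged. Choose $H=\delta W-X_\circ$, where $W=\sum_{k\ge0}(A_\circ^\tra)^kA_\circ^k$. In the variables $x$ and $w=u+R_{X_\circ}^{-1}S_{X_\circ}^\tra x$, the quadratic form of $\Pi+D(H)$ is
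\[
w^\tra R_{X_\circ}w+\delta\,\big(x^\tra x-2x^\tra A_\circ^\tra WBw-w^\tra B^\tra WBw\big).
\]
It is positive definite for a small rational $\delta>0$. The new triple has the solution $\delta W>0$, with the same closed-loop matrix. Properties {\em (2)} and {\em (3)} are preserved by (\ref{shift}). Property {\em (1)} follows from (\ref{FNth}), since $A_\circ^{2\ell}=0$.
\end{proof}

\section{The simulation of piecewise rational maps}

A \emph{piecewise rational map} $g$ on $\real^d$ is specified by polynomials $c_1,\dots,c_r$, called \emph{tests}, and, for each $J\subseteq\{1,\dots,r\}$, by a column $a_J$ of $d$ polynomials and a polynomial $b_J$. All coefficients are rational. We set
\[
g(x)=\frac{a_J(x)}{b_J(x)},\qquad\text{where }J=\{i:\ c_i(x)=0\},
\]
and we leave $g(x)$ undefined if $b_J(x)=0$. The case $r=0$ is that of a rational map.

\begin{theorem}\label{univ}
Let $g$ be a piecewise rational map on $\real^d$. There are a rational Popov triple $\Sigma$ with $\Pi\ge0$, a rational solution $X_\circ\ge0$ of CGDARE($\Sigma$) and an integer $\ell$ such that the matrices
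\[
P(x)=X_\circ-\big(E_{(1,x)}\oplus0\big),\qquad x\in\real^d,
\]
which have at most one negative eigenvalue, satisfy the following.
\begin{enumerate}
\item $\gR^\ell(P(x))=P(g(x))$ if $g(x)$ is defined, and $\gR^\ell(P(x))=X_\circ$ otherwise.
\item The solution of GRDE($\Sigma$) from $P(x)$ converges if and only if some iterate of $g$ at $x$ is undefined. In this case it reaches $X_\circ$ in finitely many steps.
\end{enumerate}
Moreover, $\gR^{2\ell}(P)=X_\circ$ for every $P\ge0$. If $g$ has no tests, we can take $\Pi>0$ and $A_\circ$ nilpotent.
\end{theorem}

\begin{proof}
Let $\xi=(1,x)$. We construct a circuit that sends $-E_\xi$ to $-E_{(1,g(x))}$, or to zero if $g(x)$ is undefined.

Choose $j$ such that the polynomials $c_i$, $b_J^2$ and $b_Ja_J$ all have degree at most $3^j$. Apply the filter, and then apply Lemma \ref{ops}{\em (3)} $j$ times. This produces $-E_\eta$, where $\eta$ is the tensor power of $\xi$ of order $3^j$. There are rational rows $C_i$ and rational matrices $M_J$, independent of $x$, with
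\[
C_i\,\eta=c_i(x),\qquad M_J\,\eta=\big(b_J(x)^2,\ b_J(x)\,a_J(x)\big).
\]

To perform the test $c_i$, take a copy $u$, measure $C_iu$ with no fresh part, and return $u$. Since $\langle u,u\rangle=2E_\eta$, the result is $Y=2E_\eta$ if $C_i\eta=0$, and $Y=0$ otherwise. Lemma \ref{ops}{\em (4)} then places $-E_\eta$ in one of two groups of wires, according to the outcome, and zero in the other. If the input is zero, both groups receive zero.

After $r$ levels of tests there is one group for each $J$. The group with $J=\{i:c_i(x)=0\}$ holds $-E_\eta$, and all the others hold zero. Apply Lemma \ref{ops}{\em (2)} with the matrix $M_J$ to the group $J$, and add the results. The vector $M_J\eta$ is a non-zero multiple of $(1,g(x))$ if $b_J(x)\ne0$, and it is zero otherwise. The circuit therefore acts as required.

The initial filter sends $cI$ to zero for $c\ge0$, and the rest of the circuit sends zero to zero. The only stages that are not regular are those which measure $C_iu$. Lemma \ref{loop} now gives {\em (1)} and the last two assertions.

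If an iterate of $g$ at $x$ is undefined, the solution reaches $X_\circ$ by {\em (1)}. Otherwise the leading block of $X_k-X_\circ$ has norm one when $\ell$ divides $k$, and is zero for all other $k$. This proves {\em (2)}.
\end{proof}

\begin{remark}
Two maps without tests illustrate what can happen when $\Pi>0$. For $g(x)=4x(1-x)$, the operator $\gR^\ell$ has a compact invariant arc on which it is conjugate to the chaotic logistic map. For $g(x)=x^2$ and $x=2$, the number of digits of $X_k$ grows exponentially along the multiples of $\ell$. By contrast, under (\ref{closed}) the entries of $X_k$ are quotients of linear recurrent sequences, and for rational data they have $O(k)$ digits. No closed form of this kind can therefore represent the general solution.
\end{remark}

A deterministic two-counter machine has finitely many states and two non-negative integer counters. Depending on the state and on which counters are zero, it either halts, or changes state and alters one counter by at most one. There is a fixed such machine for which it is undecidable whether a given initial configuration leads to a halt \cite[Ch.~14]{Mi}. We fix this machine for the rest of the paper.

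\begin{corollary}\label{one}
There is a rational Popov triple $\Sigma$ with $\Pi\ge0$ for which no algorithm decides, given a rational symmetric $P$ with at most one negative eigenvalue, whether the solution of GRDE($\Sigma$) converges.
\end{corollary}

\begin{proof}
Number the states, and write a configuration as $x=(x_1,x_2,x_3)$, where $x_1,x_2$ are the counters and $x_3$ is the state. One step of the machine is a piecewise rational map whose tests are $x_1$, $x_2$ and the polynomials $x_3-i$. We take $b_J=0$ where the machine halts, and $b_J=1$ elsewhere. Now apply Theorem \ref{univ}{\em (2)}.
\end{proof}

By Theorem \ref{tame}, the number of negative eigenvalues in Corollary \ref{one} is the smallest possible.

\section{The case of a positive definite Popov matrix}

The tests of the previous section use a stage with $R=0$. We now dispense with them. A second negative eigenvalue serves as a timer, which approaches $-1$ and hits it exactly after a prescribed number of rounds. While the timer runs, the length of the next run accumulates in the direction $\xi$.

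The values of the timer are
\[
\chi(\delta)=-\frac{7+\delta}{8\,(2-\delta)},\qquad0<\delta\le1 .
\]
Note that $-1\le\chi(\delta)<0$, and that $\chi(\delta)=-1$ only for $\delta=1$.

\begin{lemma}\label{timer}
Let $\lambda\ge4$ be the square of a rational number. There is a rational matrix $G=[\,G_{ij}\,]>0$ of order two such that, for $0<\delta\le1/\lambda$ and $y=\varphi(\chi(\delta))$, we have $y+G_{11}>0$ and
\[
G_{22}-\frac{G_{12}^2}{y+G_{11}}=\chi(\lambda\delta).
\]
\end{lemma}

\begin{proof}
Let $a=11\lambda+133$, $b=14(\lambda-1)$, $c=8(11\lambda-38)$ and $e=8(14\lambda+4)$. These numbers are positive, and $ae-bc=144^2\lambda$. Hence
\[
G=\frac1c\begin{bmatrix}e&144\sqrt\lambda\\144\sqrt\lambda&a\end{bmatrix}
\]
is rational and positive definite, and $G_{22}-G_{12}^2/(y+G_{11})=(ay+b)/(cy+e)$. Substituting $y=-2(7+\delta)/(11-19\delta)$ gives
\[
ay+b=-\frac{288\,(7+\lambda\delta)}{11-19\delta},\qquad cy+e=\frac{2304\,(2-\lambda\delta)}{11-19\delta}>0 ,
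\]
and their quotient is $\chi(\lambda\delta)$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{two}
There is a rational Popov triple $\Sigma$ with $\Pi>0$, whose algebraic Riccati equation has a solution $X_\circ>0$ with a nilpotent closed-loop matrix, such that the following questions are undecidable for rational symmetric $P$ with at most two negative eigenvalues:
\begin{enumerate}
\item Does the solution of GRDE($\Sigma$) converge?
\item Is $X_k=X_\circ$ for some $k$?
\end{enumerate}
In particular, no computable function of $P$ bounds the first $k$ with $X_k=X_\circ$ whenever such a $k$ exists.
\end{theorem}

\begin{proof}
\emph{Encoding of the machine.} Assign distinct primes $\pi_1,\dots,\pi_q>3$ to the states, and let $\mu=6\,\pi_1\cdots\pi_q$. Encode the configuration with state $h$ and counters $x_1,x_2$ by $N=2^{x_1}3^{x_2}\pi_h$. The residue $i$ of $N$ modulo $\mu$ determines the state and which counters are zero.

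Call $i$ \emph{active} if it is the residue of a configuration at which the machine does not halt. For active $i$, the code of the next configuration is $N'=\beta_iN/\mu$, where $\beta_i$ is a positive integer that depends only on $i$. Set $\beta_i=1$ for the other residues. If $i$ is active and $j\equiv i\pmod\mu$, then $\beta_ij/\mu$ is an integer. Its residue modulo $\mu$, which we denote by $\iota(j)$, depends only on $j$ modulo $\mu^2$.

Let $d=2\mu^3$. We write $\real^d$ as the direct sum of the planes $e_{i,j}\otimes\real^2$, where $i$ ranges over the residues modulo $\mu$ and $j$ over those modulo $\mu^2$. Define two linear maps by
\begin{align*}
M'\big(e_{i,j}\otimes(s_0,s_1)\big)&=e_{i,j+1}\otimes(s_0,\,2^{-\beta_i}s_1),\\
M''\big(e_{i,j}\otimes(s_0,s_1)\big)&=\begin{cases}e_{\iota(j),0}\otimes(s_0,s_0)&\text{if $i$ is active and $j\equiv i\!\!\pmod\mu$,}\\0&\text{otherwise.}\end{cases}
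\end{align*}
Let $\lambda=4^\mu$, and take $G$ from Lemma \ref{timer}. Choose a rational $r_0>0$ such that $G_0=G-\diag(r_0,0)\ge0$. By rational diagonalisation and the four-square theorem, $G_0=2\sum_\alpha g_\alpha g_\alpha^\tra$ for finitely many $g_\alpha\in\rat^2$.

\smallskip
\emph{Construction of the circuit.} We define a regular circuit $\gC$ on $d+1$ wires. We describe it by following an input $(-E_\xi)\oplus x$, where either $\xi=0$ or $\xi=e_{i,j}\otimes(1,\varepsilon)$ with $0<\varepsilon\le1$. Let $\sigma=1$ if $x=-1$, and $\sigma=0$ otherwise.

\begin{itemize}
\item[(a)] Apply the filter to the first $d$ wires. Apply $\gT$ to the last wire, obtaining a wire $w$ of value $\varphi(x)$ and a wire $s$ of value $-\sigma$. Take $d$ copies of $s$. Together they have Gram matrix $2\sigma I$.

\item[(b)] Apply Lemma \ref{ops}{\em (4)} with $Y=2\sigma I$. This gives two groups with Gram matrices $-E'$ and $-E''$, where $E'=(1-\sigma)E_\xi$ and $E''=\sigma E_\xi$.

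\item[(c)] If $u^1,\dots,u^d$ are copies taken from the first group, the wire $\sum_ku^k_k$ has value $2\tr E'$. Build one such wire $\tau_\alpha$ for each $\alpha$, using separate copies. The pair $(f_1,f_2)=\sum_\alpha g_\alpha\tau_\alpha$ has Gram matrix $(\tr E')\,G_0$. Measure $w+f_1+f$, where $f$ is fresh of value $r_0$, and return $f_2$.

If $E'=0$, the result is zero. If $E'\ne0$ and $x=\chi(\delta)$ with $\delta\le1/\lambda$, the result is $\chi(\lambda\delta)$, by Lemma \ref{timer}.

\item[(d)] Take a copy from the second group, and let $u_0$ be the sum of its wires in the positions $e_{i,j}\otimes(1,0)$, over all $i$ and $j$. Measure $s+u_0+f'$, where $f'$ is fresh of value $1/3$, and return $s/2$.

If $\sigma=0$, the result is zero. If $\sigma=1$ and $\xi\ne0$, then $u_0$ has value $2/(1+\varepsilon^2)$. The measured vector has value $2(2-\varepsilon^2)/(3(1+\varepsilon^2))$, and the result is
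\[
-\frac14\Big(1+\frac{3\,(1+\varepsilon^2)}{2\,(2-\varepsilon^2)}\Big)=\chi(\varepsilon^2).
\]

\item[(e)] Apply Lemma \ref{ops}{\em (2)} with $M'$ to the first group and with $M''$ to the second. The sum of the results is the output on the first $d$ wires. The last output wire is the sum of the wires returned in (c) and (d).
\end{itemize}

Each operation acts on wires that are orthogonal to all the others, and each measurement has a fresh part with a positive definite Gram matrix. Thus $\gC$ is regular. For $\xi=e_{i,j}\otimes(1,\varepsilon)$ it satisfies
\begin{align}
\gC\big((-E_\xi)\oplus\chi(\delta)\big)&=(-E_{M'\xi})\oplus\chi(\lambda\delta)\qquad\text{if }0<\delta\le1/\lambda,\label{run}\\
\gC\big((-E_\xi)\oplus\chi(1)\big)&=(-E_{M''\xi})\oplus\chi(\varepsilon^2).\label{jump}
\end{align}
Moreover, $\gC(0\oplus x)=0$ for $x\ne-1$. Because of the filter in (a), we also have $\gC(cI)=0$ for $c\ge0$.

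\smallskip
\emph{Simulation of the machine.} For a code $N$ with residue $i$, let
\[
Y_N=\big(-E_{e_{i,0}\otimes(1,1)}\big)\oplus\chi(\lambda^{-N}).
\]
Applying (\ref{run}) $N$ times gives
\[
\gC^N(Y_N)=\big(-E_{e_{i,N}\otimes(1,\varepsilon)}\big)\oplus\chi(1),\qquad\varepsilon^2=4^{-\beta_iN}=\lambda^{-\beta_iN/\mu}.
\]
If $i$ is active, then $\varepsilon^2=\lambda^{-N'}$ and $\iota(N)$ is the residue of $N'$. Hence (\ref{jump}) gives $\gC^{N+1}(Y_N)=Y_{N'}$. If the machine halts at $N$, then (\ref{jump}) gives $0\oplus\chi(\varepsilon^2)$ with $\varepsilon<1$, and so $\gC^{N+2}(Y_N)=0$.

Take $\Sigma$ and $X_\circ$ from the regular case of Lemma \ref{loop}, whose proof gives $X_\circ>0$. Let $P=X_\circ+(Y_N\oplus0)$. This matrix is rational and computable from $N$. It has at most two negative eigenvalues, because $Y_N$ has rank two.

If the machine eventually halts when started at $N$, the solution reaches $X_\circ$. Otherwise the leading block of $X_k-X_\circ$ has norm one when $\ell$ divides $k$, and is zero for all other $k$. The solution then neither converges nor reaches the fixed point $X_\circ$. Both questions are therefore undecidable. Finally, the iterates are rational and can be computed exactly, so a computable bound on the first $k$ with $X_k=X_\circ$ would decide the second question.
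\end{proof}

\begin{remark}
The indefiniteness can be moved from the terminal condition to the Popov matrix. All the terminal conditions constructed above satisfy $P\ge-I$. Applying (\ref{shift}) with $H=2I$ gives a fixed triple, with $\Pi$ not positive semidefinite, for which convergence is undecidable among rational $P>0$.
\end{remark}

\section{Concluding remarks}

The generalised Riccati difference equation is a linear recursion on subspaces for as long as the kernel constraint holds. Without that constraint it can carry out an arbitrary computation. For a positive semidefinite Popov matrix, the passage from decidable to undecidable convergence occurs at the first negative eigenvalue of the terminal condition. With two negative eigenvalues, undecidability occurs even for a positive definite Popov matrix and a nilpotent closed loop, where the reduced equation of \cite{FN} has order zero.

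Our constructions use many inputs and a non-zero cross weight $S$. They rely on exact singularity of $R_{X_k}$, and we make no claim of robustness under rounding. We have not settled whether convergence is decidable for a single input, or when $\Pi>0$ and $P$ has exactly one negative eigenvalue. By Theorem \ref{univ}, an algorithm for the latter case, with $\Sigma$ as part of the input, would decide whether the orbit of a rational point under a rational map ever meets a zero of its denominator.

\end{document}
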